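# Weak Partial Recovery of Fixed-Point SCMs from a Single Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Scetbon et al. (2024), which recovers the interventional and counterfactual distributions of an invertible fixed-point Structural Causal Model (SCM) from its observational distribution and topological ordering. We regard the SCM as a random map whose fixed point is the observation. The finite-dimensional laws of this map are products of minima of conditional distribution functions, and recovery follows at once. The argument needs no transport map and never matches the noises of two models. The theorem as printed omits necessary support conditions, and both of its claims have counterexamples. We prove its uniqueness claim in every case where it is true, and its existence claim in corrected form. When "continuous density" is read as "continuous positive density", we obtain the entire statement.

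## 1 Introduction

An SCM predicts the outcome of interventions, both for a population and for an observed individual. Since many SCMs generate the same data, a basic question is when they must agree on these predictions. Scetbon et al. (2024, Theorem 2.14) address it for smooth SCMs with a known topological ordering (TO) and a bijective map from noise to observations. Their theorem asserts that all such models of the data have the same causal distributions, and that the noise distribution can be prescribed freely.

Their proof reduces to monotone mechanisms, applies uniqueness of the Knothe–Rosenblatt map, and deduces that two models differ by a coordinatewise change of noise. However, the causal distributions do not depend on how the noise is labelled. This suggests computing them within one model, without constructing the change of noise at all.

**Our Contributions.**

- In Section 2.2, we compute the law of the random mechanism of an invertible SCM from the observational distribution. The proof uses the intermediate value theorem and independence.
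- In Section 2.3, we deduce the recovery theorem. Its uniqueness part uses neither densities nor derivatives.
- In the same section, we show that the printed statement is false without support conditions. We give the exact condition under which its uniqueness claim holds.

### 1.1 Related Work

**Monotone Mechanisms and Triangular Flows.** A mechanism that is strictly monotone in an independent scalar noise is identified through conditional quantiles (Matzkin, 2003; Lu et al., 2020; Nasr-Esfahany et al., 2023). Xi & Bloem-Reddy (2023) and Javaloy et al. (2023) identify monotone triangular generators up to a coordinatewise change of noise. The closest result is that of Chen & Du (2025), who identify all counterfactuals of triangular monotonic SCMs with positive observational density by constructing an isomorphism between their noises.

The shortest route we know from these works to the theorem has four stages:

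1. Show that every mechanism is monotone in its noise, with an orientation independent of the parents.
2. Prove or cite uniqueness of monotone transport.
3. Extract a coordinatewise correspondence between the two noises.
4. Propagate this correspondence through the intervened equations.

We keep the elementary content of the first stage, namely that invertibility passes to individual mechanisms (Scetbon et al., 2024; Chen & Du, 2025), followed by a continuity argument. Stages 2 and 3 are replaced by the fact that nested events intersect in the smallest one. Stage 4 is replaced by uniqueness of a fixed point.

**Response Functions and Comonotonicity.** The idea of placing the randomness on the mechanism itself is due to Balke & Pearl (1994). De Lara (2025) develops it for Markovian SCMs using random processes, with comonotone processes as one possible modeling choice. Dance & Bloem-Reddy (2024) also describe counterfactuals without fixing a noise distribution. The joint distribution function of comonotone variables is the minimum of the marginal ones, which is the classical Fréchet–Hoeffding upper bound (see Dhaene et al., 2002). Balakrishnan et al. (2023) and Kawakami & Tian (2026) use rank-preserving or comonotone joint laws for potential outcomes. None of these ideas is ours. Our contribution is to combine them with the fixed-point formulation into a direct proof of the theorem, and to determine where the theorem is valid.

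## 2 Recovery of Fixed-Point SCMs

### 2.1 Fixed-Point SCMs

**Notations.** All models share one TO, so we relabel the variables to make it the identity. We write $x_{<i}:=(x_1,\dots,x_{i-1})$ and read inequalities between vectors coordinatewise. We denote by $\mathcal P_{cc}$ the set of product distributions on $\mathbb R^d$ whose factors have continuous densities.

A fixed-point SCM is a pair $(\mu,H)$. Here $\mu=\mu_1\otimes\dots\otimes\mu_d$ is the law of the noise $N$, and $H:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ has $i$-th coordinate $H_i(x,n_i)$ depending only on $x_{<i}$ and $n_i$. An *intervention* is a differentiable map $T:\mathbb R^d\to\mathbb R^d$ whose $i$-th coordinate depends only on $x_1,\dots,x_i$.

The $i$-th coordinates of $H(\cdot,n)$ and $T\circ H(\cdot,n)$ depend only on $x_{<i}$. Each map therefore has exactly one fixed point, computed one coordinate at a time. We denote these points by $H^{\rm gen}(n)$ and $H_T^{\rm gen}(n)$, and set
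$$X:=H^{\rm gen}(N),\qquad X^T:=H_T^{\rm gen}(N).$$
The laws of $X$, $X^T$ and $(X,X^T)$ are the *observational*, *interventional* and *counterfactual* distributions. We write $\mathbb P_X$ for the first.

**Condition 2.1.** $H$ is $C^1$ and $H^{\rm gen}:\mathbb R^d\to\mathbb R^d$ is bijective.

Under this condition, the law of $(X,X^T)$ is $(I_d,H_T^{\rm gen}\circ(H^{\rm gen})^{-1})\#\mathbb P_X$, which is the definition used by Scetbon et al. We denote by $\mathcal A^{\rm INV}(\mathbb P_X)$ the set of SCMs that generate $\mathbb P_X$, satisfy Condition 2.1, and have noise law in $\mathcal P_{cc}$.

Finally, let $D$ be the smallest closed set of the form $S\times\mathbb R$, with $S\subset\mathbb R^{d-1}$, such that $\mathbb P_X(D)=1$. Thus $S$ is the support of $X_{<d}$, and $D=\mathbb R^d$ whenever $\mathbb P_X$ has full support.

### 2.2 The Law of the Random Mechanism

Consider the random map
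$$R:x\mapsto H(x,N).$$
Its fixed point is $X$, and the fixed point of $T\circ R$ is $X^T$. The next result shows that the data determine the law of $R$ on $D$.

**Proposition 2.2.** *Let $(\mu,H)$ be a fixed-point SCM with $H$ continuous and $H^{\rm gen}$ bijective. Set $K_i(t\mid x):=\Pr(R_i(x)\le t)$. For $x\in D$, the function $K_i(\cdot\mid x)$ is determined by $\mathbb P_X$. Moreover, for all $x^1,\dots,x^k\in D$ and $t^1,\dots,t^k\in\mathbb R^d$,*
$$\Pr\big(R(x^1)\le t^1,\dots,R(x^k)\le t^k\big)=\prod_{i=1}^d\ \min_{1\le j\le k}K_i(t_i^j\mid x^j).\tag{1}$$

Here $K_i(\cdot\mid x)$ is a version of the conditional distribution function of $X_i$ given $X_{<i}=x_{<i}$. The product in (1) comes from independence of the noises. The minimum arises because the curves $x\mapsto H_i(x,a)$ for distinct values of $a$ never cross.

### 2.3 Weak Partial Recovery

**Weak Partial Recovery Problem.** Let $(\mu,H)\in\mathcal A^{\rm INV}(\mathbb P_X)$, so that this set is non-empty. Assuming also that $\mathbb P_X$ is absolutely continuous, Scetbon et al. make two claims.

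- **(U)** For every intervention, all elements of $\mathcal A^{\rm INV}(\mathbb P_X)$ have the same interventional and counterfactual distributions.
- **(E)** Every $\mathbb Q\in\mathcal P_{cc}$ is the noise law of some element of $\mathcal A^{\rm INV}(\mathbb P_X)$.

The following theorem holds under their hypotheses, and does not need absolute continuity of $\mathbb P_X$.

**Theorem 2.3.** *Let $(\mu,H)\in\mathcal A^{\rm INV}(\mathbb P_X)$.*

*(i) For every intervention $T$, the counterfactual distributions of all elements of $\mathcal A^{\rm INV}(\mathbb P_X)$ agree on Borel subsets of $\mathbb R^d\times D$. Their interventional distributions agree on Borel subsets of $D$. In particular, both distributions are recovered entirely if $X^T\in D$ almost surely, and (U) holds if $D=\mathbb R^d$.*

*(ii) For every $\mathbb Q\in\mathcal P_{cc}$, there is an SCM $(\mathbb Q,F)$, with $F$ Borel, that has the same observational, interventional and counterfactual distributions as $(\mu,H)$. There is an open set $V$ with $\mathbb Q(V)=1$ such that $F$ is $C^1$ on $\mathbb R^d\times V$ and $F^{\rm gen}$ is injective on $V$. If $\mu$ has a positive density and $\mathbb Q$ has full support, then $(\mathbb Q,F)\in\mathcal A^{\rm INV}(\mathbb P_X)$.*

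Throughout, "positive density" means that the continuous density is positive everywhere. In that case we recover both claims.

**Corollary 2.4.** *If $\mu$ has a positive density, then (U) holds, and the conclusion of (E) holds for every $\mathbb Q\in\mathcal P_{cc}$ of full support. This includes $\mathbb Q=\mathcal N(0_d,I_d)$.*

The next proposition shows that these qualifications are required by the statement itself.

**Proposition 2.5.** *Let $(\mu,H)\in\mathcal A^{\rm INV}(\mathbb P_X)$.*

*(a) If $D\ne\mathbb R^d$, then (U) fails, already for the interventional distribution of a hard intervention. Hence (U) holds if and only if $D=\mathbb R^d$.*

*(b) If $(\mathbb Q,F)\in\mathcal A^{\rm INV}(\mathbb P_X)$, then $\mathbb Q$ has full support if and only if $\mathbb P_X$ does. Hence (E), as printed, always fails for some $\mathbb Q$.*

*(c) Even when $\mu$ and $\mathbb P_X$ have full support and continuous densities, the conclusion of (E) can fail for Gaussian $\mathbb Q$.*

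For example, take $d=2$, $H(x,n)=n$, and noises with density $\max(1-|a|,0)$. All the printed hypotheses hold. Yet the effect of $\mathrm{do}(X_1=2)$ is not determined, and no model in $\mathcal A^{\rm INV}(\mathbb P_X)$ has Gaussian noise.

**Remark 2.6.** The original proof needs the missing conditions at two points. It uses an almost-sure equality of mechanisms at intervened values, and it takes a quantile transform to be differentiable.

**Remark 2.7.** The conclusion of (E) holds for all fully supported $\mathbb Q\in\mathcal P_{cc}$ exactly when some element of $\mathcal A^{\rm INV}(\mathbb P_X)$ has a positive noise density. For sufficiency, apply Corollary 2.4 to that element. For necessity, take $\mathbb Q$ Gaussian.

**Remark 2.8.** The proof of (i) applies to arbitrary product noise laws, continuous mechanisms with bijective generative maps, and continuous triangular $T$. Continuity in $x$ cannot be dropped. With Gaussian noise and $X_1=N_1$, the mechanisms $X_2=N_2$ and $X_2=\operatorname{sign}(X_1)N_2$, where $\operatorname{sign}(0):=1$, give the same data but different counterfactuals (see Tan et al., 2026).

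## 3 Conclusion

Continuity and invertibility make each mechanism a comonotone random function, whose law can be read from the data. The causal distributions are laws of fixed points of these functions, so they are recovered wherever the observations reach. A prescribed noise distribution can always be used, although keeping the model smooth and bijective everywhere requires further conditions on the densities.

## A Appendix: Proofs

### A.1 Proof of Proposition 2.2

**The marginals.** Let $g:\mathbb R\to\mathbb R$ be bounded and continuous. The function $u(x):=\mathbb E\,g(H_i(x,N_i))$ is continuous by dominated convergence, and depends only on $x_{<i}$. Since $X_i=H_i(X,N_i)$ and $X_{<i}$ is a function of $N_{<i}$, independence gives
$$u(X)=\mathbb E[g(X_i)\mid X_{<i}]\quad\text{a.s.}$$
Two models generating $\mathbb P_X$ therefore give functions $u$ that agree $\mathbb P_X$-almost surely. The set where they agree is closed and of the form $S\times\mathbb R$, so it contains $D$. As $g$ is arbitrary, $\mathbb P_X$ determines the law of $R_i(x)$ for each $x\in D$.

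**The formula.** Fix $i$. We claim that the sets $E(x,t):=\{a\in\mathbb R:H_i(x,a)\le t\}$ are nested. Otherwise there are $a\in E(x,t)\setminus E(x',t')$ and $b\in E(x',t')\setminus E(x,t)$. Then $H_i(\cdot,a)-H_i(\cdot,b)$ is negative at $x$ and positive at $x'$, so it vanishes at some point $w$ of the segment joining them.

By surjectivity, $w=H^{\rm gen}(n)$ for some $n$. Replace $n_i$ first by $a$ and then by $b$. The two resulting outputs of $H^{\rm gen}$ both begin with $w_{<i}$. They have the same $i$-th coordinate $H_i(w,a)=H_i(w,b)$, and hence the same later coordinates. Since $a\neq b$, this contradicts injectivity and proves the claim.

A finite intersection of nested sets is the smallest of them, so
$$\Pr\big(R_i(x^j)\le t_i^j\text{ for all }j\big)=\min_j\mu_i\big(E(x^j,t_i^j)\big)=\min_jK_i(t_i^j\mid x^j).$$
The event on the left involves only $N_i$. Multiplying over $i$ gives (1). ∎

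### A.2 Proof of Theorem 2.3

**Part (i).** Let $C\subset D\times D$ be non-empty and compact, and let $(x^j,y^j)_{j\ge1}$ be dense in $C$. The function $(x,y)\mapsto\|R(x)-x\|+\|T(R(y))-y\|$ is continuous and vanishes exactly at $(X,X^T)$. By compactness,
$$(X,X^T)\in C\iff\inf_{j\geq1}\Big(\|R(x^j)-x^j\|+\|T(R(y^j))-y^j\|\Big)=0.$$
The right side is an event about countably many values of $R$ on $D$. Their joint law is determined by their finite-dimensional laws, and hence by $\mathbb P_X$ through Proposition 2.2. All models thus assign the same probability to $C$.

Finite Borel measures on the closed set $D\times D$ that agree on compact sets are equal. Since $X\in D$ almost surely, the counterfactual distributions agree on Borel subsets of $\mathbb R^d\times D$. Sets of the form $\mathbb R^d\times B$ give the interventional statement. If $X^T\in D$ almost surely in one model, then $\mathbb R^d\times D$ has probability one in every model, and the distributions are equal.

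**Part (ii).** We use the standard quantile transform, as do Scetbon et al. Let $\Phi_i,\Psi_i$ be the distribution functions of $\mu_i,\mathbb Q_i$, and let $p_i,q_i$ be their continuous densities. Let $\Phi_i^{-1}$ be the quantile function on $(0,1)$, extended by $0$ at the endpoints. Define
$$h_i:=\Phi_i^{-1}\circ\Psi_i,\qquad h(n):=(h_1(n_1),\dots,h_d(n_d)),\qquad F(x,n):=H(x,h(n)).$$
If $M\sim\mathbb Q$, the variables $\Psi_i(M_i)$ are independent and uniform, so $N:=h(M)$ has law $\mu$. Then $F(\cdot,M)=H(\cdot,N)$. The two models have the same random mechanism, and hence the same pair $(X,X^T)$ for every $T$. Also, $F^{\rm gen}=H^{\rm gen}\circ h$.

Suppose that $\mu$ has a positive density and $\mathbb Q$ has full support. Then $\Phi_i^{-1}:(0,1)\to\mathbb R$ and $\Psi_i:\mathbb R\to(0,1)$ are $C^1$ bijections. So $h$ is a $C^1$ bijection, and $F$ satisfies Condition 2.1.

In general, $\Phi_i$ is a $C^1$ diffeomorphism from $\{p_i>0\}$ onto an open set $W_i\subset(0,1)$, with inverse $\Phi_i^{-1}$. The Lebesgue measure of $W_i$ is $\int p_i=1$. Hence $V_i:=\{q_i>0\}\cap\Psi_i^{-1}(W_i)$ is open, has $\mathbb Q_i$-measure one, and $h_i$ is $C^1$ and injective on it. Take $V:=V_1\times\dots\times V_d$. ∎

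### A.3 Proof of Corollary 2.4

Since $H^{\rm gen}$ is continuous and onto, the preimage of a non-empty open set is non-empty and open, and so has positive $\mu$-measure. Thus $\mathbb P_X$ has full support and $D=\mathbb R^d$. Both claims now follow from Theorem 2.3. ∎

### A.4 Proof of Proposition 2.5

**(a)** Write $D=S\times\mathbb R$ and choose $z\in\mathbb R^{d-1}\setminus S$. Let $b$ be a smooth function that vanishes on $S$ and has $b(z)=1$. With $e_d$ the last basis vector, set
$$F(x,n):=H(x,n)+b(x_{<d})e_d.$$
Then $F^{\rm gen}$ is $H^{\rm gen}$ followed by the bijection $x\mapsto x+b(x_{<d})e_d$, which fixes $D$ pointwise. Hence $(\mu,F)\in\mathcal A^{\rm INV}(\mathbb P_X)$.

Under the intervention $T(x):=(z,x_d)$, the last coordinate is $H_d((z,0),N_d)$ in the first model and $H_d((z,0),N_d)+1$ in the second. Their laws differ, because no probability measure on $\mathbb R$ is invariant under a unit shift. The converse implication is Theorem 2.3(i).

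**(b)** By Brouwer's invariance of domain theorem, a continuous injection $\mathbb R^d\to\mathbb R^d$ is open. So $F^{\rm gen}$ is a homeomorphism, and it maps the support of $\mathbb Q$ onto that of $\mathbb P_X$. Since $\mathcal P_{cc}$ contains distributions both with and without full support, (E) fails for some $\mathbb Q$.

**(c)** Let $\varphi$ be the standard Gaussian density. Take $d=1$ and $H(x,n)=n$, and let $\mu=\mathbb P_X$ have density $p(a):=a^2\varphi(a)$, which has full support. Suppose that a $C^1$ bijection $f$ of $\mathbb R$ pushes $\mathcal N(0,1)$ to $\mathbb P_X$. Then $f$ is monotone, and differentiating the resulting identity between distribution functions gives
$$\varphi(n)=p(f(n))\,|f'(n)|\qquad\text{for all }n.$$
At $n=f^{-1}(0)$, the right side vanishes and the left side is positive, a contradiction. ∎
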